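# Integrable Subfamilies in Finite Convex Integration

Claude

*Autonomous unpublished manuscript*

We consider $N$ pairs $(x_i,x_i^*)\in\mathbb R^n\times\mathbb R^n$, any three of which lie in the graph of the subdifferential of a convex function. We prove that a single convex function fits at least $N^{c/n^3}$ of them, where $c>0$ is an absolute constant. For $n\ge2$, three cannot be replaced by two. If three is replaced by any larger number $k$, no more than $\sqrt{2kN}+k$ pairs can be guaranteed, already in the plane. For fixed $k$, the best exponent is $O(n^{-1/3})$.

## 1. Introduction

Let $\{(x_i,x_i^*)\}_{i\in I}\subset X\times X^*$ be a family of $N$ pairs, with $X=X^*=\mathbb R^n$. Call $S\subset I$ *integrable* if some convex function $f:X\to\mathbb R$ satisfies $x_i^*\in\partial f(x_i)$ for all $i\in S$. Lambert, Crouzeix, Nguyen and Strodiot [8] characterize the integrability of $I$ by a condition on cycles of all lengths. In their last section they show that, for $n=1$, it is enough to examine the pairs two at a time. To see how much of this result survives for $n\ge2$, we study the following problem:

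$$\text{Knowing that any } k \text{ pairs are integrable, find a large integrable } S\subset I. \tag{Sub}$$

Let $R_n(k,N)$ be the largest cardinality of $S$ that can be guaranteed for all families satisfying this hypothesis. Thus $R_1(2,N)=N$, and always $R_n(k,N)\ge\min(k,N)$.

For $n\ge2$, the value $k=2$ gives nothing more. Indeed, take $x_i=(i,i^2)$ and $x_i^*=(-i^2,i)$. This family is monotone. The cyclic sums over the two orientations of a triangle are opposite and nonzero, so no three pairs are integrable.

Our main result, obtained in Sections 3 to 5, is that the situation changes at $k=3$ in every finite dimension:

$$R_n(3,N)\ge N^{c/n^3}.$$

No boundedness, separation or strong monotonicity of the data is assumed. Two constructions limit any improvement. In Section 6 we show that, for every $k\ge2$,

$$R_n(k,N)\le(4k+2)\,N^{C_k/n^{1/3}},$$

where $C_k$ depends only on $k$. For fixed $k\ge3$, the best exponent therefore lies between two negative powers of the dimension. Section 7 gives a planar family from which

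$$R_n(k,N)\le\sqrt{2(k-1)N}+k-1\qquad(n\ge2,\ k\ge2).$$

We do not determine the exact exponent.

It is classical that no fixed $k$ ensures the integrability of the whole family; Asplund [3] used rotations of the plane for this purpose. We know of no earlier result showing that $R_n(k,N)$ is unbounded in $N$ for fixed $n\ge2$ and $k$. The closest question seems to be that of Cibulka, Matoušek and Paták [5], who prove a Ramsey theorem for another non-local interpolation property, concerning functions of one variable.

Alon, Pach, Pinchasi, Radoičić and Sharir [2] find homogeneous subsets of polynomial size for binary semi-algebraic relations, and their theorem on inner products is our main external tool. For relations with three or more arguments, such subsets need not exist [6], and integrability involves arbitrarily many arguments. Our recursion is in the spirit of the metric Ramsey theorem of [4]. The idea of repeatedly squaring a parameter at polynomial cost is borrowed from the iterative sparsification of Nguyen, Scott and Seymour [9].

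For the vocabulary of convex analysis we refer to [10].

## 2. Cyclic monotonicity of finite order

Set

$$w(a,b)=\langle x_a^*,x_a-x_b\rangle,\qquad D(a,b)=w(a,b)+w(b,a)=\langle x_a^*-x_b^*,x_a-x_b\rangle .$$

The *weight* of a cycle is the sum of $w$ over its arcs. For a real function $\lambda$ of the indices, put

$$w_\lambda(a,b)=w(a,b)+\lambda(b)-\lambda(a).$$

By [8, Theorem 3.4 and Proposition 3.6], the following three properties of a finite set $S$ are equivalent: $S$ is integrable; every cycle in $S$ has nonnegative weight; $w_\lambda\ge0$ on $S\times S$ for some $\lambda$. It is enough to consider simple cycles, since every closed walk decomposes into them.

**Definition 2.1.** The family satisfies $(CM_k)$ if every cycle with at most $k$ arcs has nonnegative weight.

This is the hypothesis of (Sub). Condition $(CM_2)$ means that $D\ge0$. We call $\Delta(A)=\max_{a,b\in A}D(a,b)$ the *diameter* of $A$, although $D$ need not satisfy any form of the triangle inequality.

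**Lemma 2.2.** *Assume $(CM_3)$. Fix an index $o$ and let $\ell=-w(o,\cdot)$. Then, for all $a,b$,*

$$-D(o,b)\le w_\ell(a,b)\le D(a,b)+D(o,a).$$

**Proof.** The quantity $w_\ell(a,b)+D(o,b)$ is the weight of the cycle $o,a,b,o$. This gives the first inequality. The second follows from the first and from $w_\ell(a,b)=D(a,b)-w_\ell(b,a)$. □

## 3. Consequences of finite dimension

In Sections 3 to 5, we assume $(CM_3)$ and take $I=\{0,\dots,N-1\}$. We begin with two conventions.

First, replace the pairs by $((x_i,i),(x_i^*,\varepsilon i))\in\mathbb R^{n+1}\times\mathbb R^{n+1}$. This adds $\frac\varepsilon2\sum_l(j_{l+1}-j_l)^2$ to the weight of a cycle $(j_l)$. For small $\varepsilon>0$, the same simple cycles are negative, so the same subsets are integrable. We may therefore work in dimension $n+1$ and assume $D(i,j)>0$ for $i\ne j$. Set

$$\rho=2n+4,\qquad\kappa=192\rho .$$

Next, to avoid rounding, we replace each index by a unit interval. Let $\Omega=[0,N)$, and let $a\in\Omega$ carry the pair of index $\lfloor a\rfloor$. Then $D(a,b)=0$ exactly when $a$ and $b$ have the same index. A *block* is a nonempty finite union of intervals $[s,t)\subset\Omega$, and $|\cdot|$ denotes Lebesgue measure. A block $A$ involves at least $|A|$ indices. All functions on $\Omega$ below are step functions, that is, constant on the members of a finite partition into blocks.

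By a *kernel* we mean a function

$$F(a,b)=\alpha\,w(a,b)+\beta\,w(b,a)+g(a)+h(b),$$

where $\alpha,\beta$ are constants and $g,h$ are step functions. Every kernel, and in particular $D$, has the form $\langle u_a,v_b\rangle$ with $u_a,v_b\in\mathbb R^\rho$.

**Lemma 3.1.** *For $K\ge1$, every block $A$ can be partitioned into at most $(5K)^\rho$ blocks of diameter at most $\Delta(A)/K$.*

**Proof.** We may assume $\Delta=\Delta(A)>0$. Give the functions on $A$ the supremum norm. The functions $D(a,\cdot)$, $a\in A$, lie in a ball of radius $\Delta$ in a space of dimension at most $\rho$. By the usual volume argument, this ball is covered by at most $(1+4K)^\rho$ balls of radius $\Delta/(2K)$. If $D(a,\cdot)$ and $D(b,\cdot)$ lie in the same small ball, then $D(a,b)=D(a,b)-D(b,b)\le\Delta/K$. □

**Lemma 3.2.** *Let $A_0,\dots,A_\rho$ be blocks with $D\le t$ on $A_u\times A_s$ for all $u\ne s$. Then $\Delta(A_s)\le\rho t$ for some $s$.*

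**Proof.** Otherwise, choose $a_s,b_s\in A_s$ with $D(a_s,b_s)>\rho t$. The matrix $(D(a_u,b_s))$ of order $\rho+1$ is strictly diagonally dominant, hence invertible. But its rank is at most $\rho$. □

We use the following result [2, Theorem 1.3]. Two finite multisets $U,V\subset\mathbb R^\rho$ have submultisets $U',V'$, each of relative size at least $2^{-\rho-1}$, such that $\langle u,v\rangle$ is either nonnegative throughout $U'\times V'$ or negative throughout $U'\times V'$. By rational approximation, the result extends to real multiplicities. It therefore gives:

**(P)** *For any kernel $F$, any two blocks have subblocks of relative measure at least $2^{-\rho-1}$ on whose product either $F\ge0$ or $F<0$.*

Given at most five kernels, the *type* of $(a,b)$ records which of them are negative at $(a,b)$. The *cross pairs* of a list $A_1,\dots,A_m$ are the pairs $(a,b)\in A_u\times A_s$ with $u<s$.

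**Lemma 3.3.** *Let $A$ be a block, $\varphi$ a step function on $A$, and $m\ge2$ a power of two. Fix at most five kernels. Then $A$ contains disjoint blocks $A_1,\dots,A_m$, each of measure $m^{-\kappa}|A|$, whose cross pairs all have the same type and satisfy $\varphi(a)\le\varphi(b)$.*

*Suppose moreover that some types are declared bad, and that the pairs in $A\times A$ of bad type with $\varphi(a)\le\varphi(b)$ have measure less than $m^{-2\kappa}|A|^2$. Then the common type is not bad.*

**Proof.** Cut $A$ into two halves so that the values of $\varphi$ on the left half do not exceed those on the right half. Apply (P) once for each kernel. We obtain a left and a right subblock, of measure at least $2^{-1-5(\rho+1)}|A|\ge2^{-6\rho}|A|$, on whose product the type is constant. Repeating this inside each subblock gives a binary tree of height $32\log_2m$. Its internal nodes carry one of 32 types, and its leaves have measure at least $m^{-\kappa}|A|$.

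For a node and a type $\gamma$, let $f_\gamma\ge1$ be the largest number of leaves below the node such that the last common ancestor of any two has type $\gamma$. Let $f'_\gamma,f''_\gamma$ be the values at its two children. Then $f_\gamma\ge(f'_\gamma f''_\gamma)^{1/2}$ for every $\gamma$. For the type of the node itself, $f_\gamma\ge f'_\gamma+f''_\gamma\ge2(f'_\gamma f''_\gamma)^{1/2}$. By induction, $\prod_\gamma f_\gamma\ge2^h$ at height $h$.

At the root, some $f_\gamma$ is therefore at least $m$. List $m$ corresponding leaves from left to right and shrink them to the required measure. The last assertion holds because $|A_1\times A_2|=m^{-2\kappa}|A|^2$. □

## 4. Construction of compatible blocks

Our aim is to split (Sub) into smaller problems which can be solved independently.

**Definition 4.1.** Blocks $A_1,\dots,A_m$ are *compatible* if $D>0$ on their cross pairs, and if $S_1\cup\dots\cup S_m$ is integrable whenever each $S_s$ is a finite integrable subset of $A_s$.

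**Lemma 4.2.** *Let $A_1,\dots,A_m$ be blocks with $D>0$ on their cross pairs, and let $0\le\eta_1\le\dots\le\eta_m$. Assume that a function $\lambda$ satisfies $|w_\lambda|\le\eta_s$ on each $A_s\times A_s$, and*

$$w_\lambda(a,b)\ge5m\eta_s,\qquad w_\lambda(b,a)\ge-\eta_s\qquad(a\in A_u,\ b\in A_s,\ u<s).\tag{1}$$

*Then the blocks are compatible. The same is true if the two lower bounds in (1) are interchanged for all cross pairs.*

**Proof.** Let $S_s\subset A_s$ be integrable. On each nonempty $S_s$, choose a function $\nu$ which vanishes at one point and satisfies $w_{\lambda+\nu}\ge0$. The two inequalities between this point and any other give $|\nu|\le\eta_s$ on $S_s$. Define

$$\xi=\lambda+\nu-3(\eta_1+\dots+\eta_s)\quad\text{on }S_s .$$

Then $w_\xi\ge0$ inside each $S_s$. For $a\in S_u$ and $b\in S_s$ with $u<s$,

$$w_\xi(a,b)\ge(5m-2-3m)\eta_s\ge0,\qquad w_\xi(b,a)\ge(-1-2+3)\eta_s=0 .$$

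Hence the union is integrable. In the interchanged case, replace $-3$ by $3$ in the definition of $\xi$. □

To construct $\lambda$, fix $o\in\Omega$, put $\ell=-w(o,\cdot)$, and consider the intervals

$$J^\eta(a,b)=[\,\ell(a)-w(a,b)-\eta,\ \ \ell(a)+w(b,a)+\eta\,].$$

Their length is $D(a,b)+2\eta$. The interval $J^0(a,b)$ consists of the values at $b$ which are consistent with the value $\ell(a)$ at $a$. In particular, $J^0(o,b)=[\ell(b),w(b,o)]$.

**Lemma 4.3.**

i) *Let $\Delta(B)\le\eta$, $o'\in B$ and $\mu=-w(o',\cdot)$. Then $|w_\mu|\le2\eta$ on $B\times B$. For each $a\in\Omega$, the intervals $J^\eta(a,b)-\mu(b)$, $b\in B$, have a common point.*

ii) *Let $o\in U\subset\Omega$ and $\Delta(U)\le\eta$. For each $b\in\Omega$, the intervals $J^\eta(a,b)$, $a\in U$, have a common point.*

**Proof.** The bound on $w_\mu$ follows from Lemma 2.2. It remains to check that no left endpoint exceeds a right endpoint.

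i) By $(CM_3)$, the left endpoint for $b$ minus the right endpoint for $b'$ is

$$-w(a,b)-w(b',a)+\mu(b')-\mu(b)-2\eta\le w_\mu(b,b')-2\eta\le0 .$$

ii) By $(CM_3)$ and Lemma 2.2, the left endpoint for $a$ minus the right endpoint for $a'$ is

$$-w(a,b)-w(b,a')+\ell(a)-\ell(a')-2\eta\le w_\ell(a',a)-2\eta\le0.\qquad\square$$

We first treat two blocks which are small and far apart.

**Proposition 4.4.** *Let $A,B$ be blocks of diameter at most $\eta$, with $D>40\eta$ on $A\times B$. Then they have compatible subblocks of relative measure at least $2^{-\rho-2}$.*

**Proof.** Take $o\in A$ and $o'\in B$. Lemma 4.3 gives step functions $\pi$ on $A$ and $\sigma$ on $B$ such that $J^\eta(a,b)-\mu(b)$ contains both $\pi(a)$ and $\sigma(b)$. Let $\theta$ be a median of $\sigma$. If $\pi\le\theta$ on at least half of $A$, keep the parts $\{\pi\le\theta\}$ and $\{\sigma\ge\theta\}$. Otherwise, keep $\{\pi\ge\theta\}$ and $\{\sigma\le\theta\}$. For the remaining pairs, $\mu(b)+\theta\in J^\eta(a,b)$.

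Put $\lambda=\ell$ on $A$ and $\lambda=\mu+\theta$ on $B$. For these pairs, $w_\lambda(a,b)$ and $w_\lambda(b,a)$ are at least $-\eta$, and their sum exceeds $40\eta$. After applying (P) to their difference, the same one of the two is always at least $20\eta$. Inside each block, $|w_\lambda|\le2\eta$. Lemma 4.2 now applies with $\eta_1=\eta_2=2\eta$. □

Two large compatible blocks need not exist (see Remark 7.3). We must therefore also be able to use many smaller ones.

**Definition 4.5.** A *ladder* of length $M$ and width $\alpha$ consists of blocks $A_1,\dots,A_M$ of measure $\alpha$, a point $o\in\Omega$, and numbers $0\le\eta_1\le\dots\le\eta_M$. Writing $U_s=\{o\}\cup A_1\cup\dots\cup A_{s-1}$, we require for every $s$:

- (L1) $\Delta(A_s)\le\eta_s$, and $D(o,a)\le\eta_s$ for all $a\in U_s$;
- (L2) $D>M\eta_s$ on $A_u\times A_s$ for all $u<s$;
- (L3) for each $b\in A_s$, the intervals $J^{\eta_s}(a,b)$, $a\in U_s$, have a common point.

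**Proposition 4.6.** *Let $m\ge2$ be a power of two. A ladder of length $M=m^{3\kappa}$ and width $\alpha$ contains $m$ compatible blocks of measure at least $\alpha/M^2$.*

**Proof.** By (L2), the $A_s$ are disjoint. Let $A$ be their union, and write $s(b)=s$ for $b\in A_s$. Choose $o_s\in A_s$ and put $\mu=-w(o_s,\cdot)$ on $A_s$. Set

$$H(a,b)=J^{\eta_{s(b)}}(a,b)-\mu(b).$$

By Lemma 4.3 i) and (L3), there are step functions $\pi_s$ and $\sigma$ such that

$$\pi_s(a)\in H(a,b),\qquad\sigma(b)\in H(a,b)\qquad(a\in U_s,\ b\in A_s).\tag{2}$$

We want to replace $\sigma$ by a function which is constant on each of the final blocks.

Cut each $A_s$ into $M$ blocks of equal measure, called windows, in increasing order of $\sigma$. Let $\sigma^-(b)$ and $\sigma^+(b)$ be the minimum and maximum of $\sigma$ on the window containing $b$. Call $(a,b)\in A\times A$ *good* if $s(a)<s(b)$ and $H(a,b)$ contains $\sigma^-(b)$ or $\sigma^+(b)$.

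By (2), a pair with $s(a)<s(b)=s$ is good unless $\sigma^-(b)<\pi_s(a)<\sigma^+(b)$. For given $a$ and $s$, this happens on at most one window. Hence the pairs with $s(a)\le s(b)$ which are not good have measure at most $2|A|^2/M<m^{-2\kappa}|A|^2$.

Apply Lemma 3.3 with $\varphi=s(\cdot)$ and the five kernels

$$s(a)-s(b),\quad\sigma^-(b)-\min H(a,b),\quad\max H(a,b)-\sigma^+(b),\quad\sigma^\pm(b)-\operatorname{mid}H(a,b),$$

where $\operatorname{mid}$ denotes the midpoint. In view of (2), the first three decide whether a pair is good. We obtain $m$ blocks whose cross pairs are good and of the same type. Restrict each block to one of the $M^2$ windows, keeping the largest part. The resulting blocks $B_1,\dots,B_m$ have measure at least $m^{-\kappa}\alpha/M\ge\alpha/M^2$, and $B_j\subset A_{s_j}$ with $s_1<\dots<s_m$.

Since the type is constant, one of the two functions $\sigma^\pm$, say $\bar\sigma$, satisfies $\bar\sigma(b)\in H(a,b)$ for all cross pairs. Moreover, $\bar\sigma(b)$ always lies on the same side of the midpoint. Put $\lambda=\mu+\bar\sigma$. As $\bar\sigma$ is constant on $B_j$, we have $|w_\lambda|\le2\eta_{s_j}$ on $B_j\times B_j$.

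Let $(a,b)$ be a cross pair, with $u=s(a)$ and $s=s(b)$. The two numbers

$$w(a,b)+\lambda(b)-\ell(a),\qquad w(b,a)+\ell(a)-\lambda(b)\tag{3}$$

are at least $-\eta_s$. One of them, the same for all cross pairs, is at least $D(a,b)/2>M\eta_s/2$.

It remains to compare $\ell(a)$ with $\lambda(a)$. We have $\bar\sigma(a)=\sigma(a')$ for some $a'\in A_u$, so $\bar\sigma(a)\in H(o,a')$. Also, $\ell(a)-\mu(a)\in H(o,a)$. Both intervals contain $\pi_u(o)$, and by (L1) both have length at most $\eta_s+2\eta_u\le3\eta_s$. Hence

$$|\lambda(a)-\ell(a)|\le6\eta_s .$$

Substituting in (3), we find that $w_\lambda(a,b)$ and $w_\lambda(b,a)$ are at least $-7\eta_s$. The same one of them is always at least $(M/2-6)\eta_s\ge35m\eta_s$. Lemma 4.2, with the numbers $7\eta_{s_j}$, completes the proof. □

## 5. Construction of a large integrable subfamily

Ladders will come from blocks having the two properties below. The first says that no ball of radius $Qt$ contains much of the part of $A$ at distance at least $t$ from $o$. The second says that $A$ consists of cells whose diameters are small compared with most of the distances to them.

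**Definition 5.1.** A block $A$ is *$Q$-centred* if there is a point $o\in\Omega$ such that

$$|\{b\in A:\ D(o,b)\ge t,\ D(p,b)\le Qt\}|\le|A|/Q\qquad\forall\,p\in A,\ t\ge0.\tag{4}$$

It is *$Q$-scattered* if it has a partition into at most $Q^{4\kappa}$ blocks, called cells, such that

$$|\{b\in A:\ D(p,b)<Q\,\delta(b)\}|\le|A|/Q\qquad\forall\,p\in A,\tag{5}$$

where $\delta(b)$ is the diameter of the cell containing $b$.

Taking $t=0$ in (4) shows that each index occupies at most a fraction $1/Q$ of $A$. Thus a $Q$-centred block can exist only if $Q\le N$.

**Lemma 5.2.** *Let $Q\ge5\rho$ be a power of two. Every block $A$ is $Q$-scattered or contains a $Q^2$-centred block of measure at least $Q^{-3\kappa}|A|$.*

**Proof.** Let $P=Q^{3\kappa}$. Partition $A$ into blocks $B_1,\dots,B_P$ of equal measure, choosing each in turn to have the least possible diameter within the part of $A$ not yet used. The minimum exists because $D$ takes finitely many values. Put $g=\Delta(B_j)$ on $B_j$. For every block $B\subset A$,

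$$\Delta(B)<\min_Bg\quad\Longrightarrow\quad|B|<|A|/P.\tag{6}$$

Indeed, otherwise a subblock of $B$ would have been a better choice than the first $B_j$ which meets $B$.

For $p\in A$, let $A_p=\{b\in A:D(p,b)<g(b)\}$. Suppose that $|A_p|\le|A|/Q$ for all $p$. Subdivide each $B_j$ by Lemma 3.1 with $K=Q$. This gives at most $P(5Q)^\rho\le Q^{4\kappa}$ cells with $Q\delta\le g$, so $A$ is $Q$-scattered.

Otherwise, fix $p$ with $|A_p|>|A|/Q$. If $A_p$ is $Q^2$-centred with centre $p$, we are done. If not, there are $q\in A_p$ and $t\ge0$ such that

$$B=\{b\in A_p:\ D(p,b)\ge t,\ D(q,b)\le Q^2t\}$$

has measure greater than $|A|/Q^3$. Notice that $g>t$ on $B$. Apply Lemma 3.3 to $B$, with $m=Q^2$, a constant $\varphi$, and the kernel $Q^4t-D$. We obtain $Q^2$ blocks of the same measure, at least $Q^{-2\kappa-3}|A|$. There are two cases.

- *$D\le Q^4t$ on the cross pairs.* By Lemma 3.2, one of the blocks has diameter at most $\rho Q^4t$. By Lemma 3.1, it splits into at most $(5\rho Q^4)^\rho\le Q^{5\rho}$ blocks of diameter at most $t$. One of these has measure at least $Q^{-2\kappa-3-5\rho}|A|\ge|A|/P$. This contradicts (6).

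- *$D>Q^4t$ on the cross pairs.* Let $A'$ be the union of the blocks. Suppose that $p',b\in A'$ and $t'\ge0$ satisfy $D(q,b)\ge t'$ and $D(p',b)\le Q^2t'$. Since $b\in B$, we have $t'\le Q^2t$. Hence $D(p',b)\le Q^4t$, and $b$ lies in the same block as $p'$. Thus $A'$ is $Q^2$-centred with centre $q$, and it has the required measure. □

**Lemma 5.3.** *Let $M\ge2$ be a power of two and $Q=M^{6\kappa}$. A block $A$ which is both $Q$-centred and $Q$-scattered contains the blocks of a ladder of length $M$ and width $Q^{-5\kappa}|A|$.*

**Proof.** Let $o$ and $\delta$ be as in Definition 5.1, and put $r=D(o,\cdot)$. Cut $A$ into $L=\sqrt Q=M^{3\kappa}$ layers of equal measure, in increasing order of $r$. Let $\tau(b)$ be the minimum of $r$ on the layer containing $b$, and set $\eta=\max(\tau,\delta)$. Call $(a,b)$ *good* if

$$r(a)\le\eta(b)\quad\text{and}\quad D(a,b)>M\eta(b).$$

Consider the pairs with $\eta(a)\le\eta(b)$. If the first condition fails, then $\tau(a)\le\eta(b)<r(a)$. For a given $b$, this confines $a$ to one layer.

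If the second condition fails, then $D(a,b)\le Q\tau(b)$ or $D(a,b)<Q\delta(b)$. Fix $a$. By (4), applied once for each layer, the former holds on a set of points $b$ of measure at most $L|A|/Q$. By (5), the latter holds on a set of measure at most $|A|/Q$. Altogether, the pairs under consideration which are not good have measure at most $3|A|^2/L<M^{-2\kappa}|A|^2$.

Apply Lemma 3.3 with $m=M$, $\varphi=\eta$, and the kernels

$$\eta(b)-r(a),\qquad M\eta(b)-D(a,b),$$

$$F_1(a,b)=\ell(b)-\min J^0(a,b),\qquad F_2(a,b)=\max J^0(a,b)-w(b,o).$$

The cross pairs of the resulting blocks are good. Restrict each block to the intersection of one layer and one cell, keeping the largest part. Its measure is then at least $M^{-\kappa}L^{-1}Q^{-4\kappa}|A|\ge Q^{-5\kappa}|A|$, and we shrink it to this last value.

On each of the blocks $A_1,\dots,A_M$ so obtained, $\eta$ has a constant value $\eta_s$. These values are nondecreasing, and (L1) and (L2) hold. For (L3), fix $b\in A_s$. Both $\ell(b)$ and $w(b,o)$ lie in $J^0(o,b)$. Since all cross pairs have the same type, one of the following cases occurs.

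- *$F_1\ge0$ on the cross pairs.* For $a\in U_s$, Lemma 2.2 gives $\ell(b)\le\ell(a)+w(b,a)+r(a)$, and $r(a)\le\eta_s$. Hence $\ell(b)$ is a common point.

- *$F_2\ge0$ on the cross pairs.* By $(CM_3)$, $w(b,o)\ge\ell(a)-w(a,b)$. Hence $w(b,o)$ is a common point.

- *$F_1<0$ and $F_2<0$ on the cross pairs.* Then every cross pair $(a,a')$ satisfies $J^0(a,a')\subset J^0(o,a')$. Comparing lengths gives $D(a,a')\le r(a')$. Together with (L1), this shows that $\Delta(U_s)\le\eta_s$, and Lemma 4.3 ii) applies. □

We are now ready to prove the lower bound.

**Theorem 5.4.** *There is an absolute constant $c>0$ such that every family of $N$ pairs in $\mathbb R^n\times\mathbb R^n$ satisfying $(CM_3)$ has an integrable subfamily of at least $N^{c/n^3}$ pairs.*

**Proof.** Let $E=162\kappa^3$, so that $E=O(n^3)$. We prove the bound $N^{1/E}$ by induction on $N$. It holds for $N\le2^E$, because any one or two pairs are integrable.

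Let $N>2^E$. It suffices to find $m\ge2$ compatible blocks, each of measure at least $N/m^E$. Indeed, their index sets are disjoint proper subsets of $I$, each with at least $N/m^E$ elements. By induction, each contains an integrable subset with at least $N^{1/E}/m$ elements. By compatibility, the union of these subsets is integrable.

For $j\ge0$, put

$$m_j=2^{2^j},\qquad M_j=m_j^{3\kappa},\qquad Q_j=M_j^{6\kappa}.$$

Then $Q_{j+1}=Q_j^2$ and $Q_j^{9\kappa}=m_j^E$. Start with $A^0=\Omega$. As long as $A^j$ is not $Q_j$-scattered, Lemma 5.2 provides a $Q_{j+1}$-centred block $A^{j+1}$ with $|A^{j+1}|\ge Q_j^{-3\kappa}|A^j|$. This requires $Q_{j+1}\le N$, so the process stops. It ends with a $Q_j$-scattered block $A^j$ such that

$$|A^j|\ge N(Q_0\cdots Q_{j-1})^{-3\kappa}\ge NQ_j^{-3\kappa}.$$

If $j\ge1$, this block is also $Q_j$-centred. Lemma 5.3 and Proposition 4.6 give $m_j$ compatible blocks of measure at least

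$$NQ_j^{-8\kappa}M_j^{-2}\ge N/m_j^E .$$

If $j=0$, then $\Omega$ is $Q_0$-scattered. A pair with $D(a,b)\le40\delta(b)$ satisfies $D(a,b)=0$ or $D(a,b)<Q_0\delta(b)$. Such pairs have relative measure at most $1/N+1/Q_0<2^{-2\kappa}$. Apply Lemma 3.3 with $m=2$, $\varphi=\delta$ and the kernel $40\delta(b)-D(a,b)$. Restrict each of the two blocks to its largest intersection with a cell. They then satisfy the hypothesis of Proposition 4.4, with $\eta$ the value of $\delta$ on the second block. We obtain two compatible blocks of measure at least

$$2^{-\kappa-\rho-2}Q_0^{-4\kappa}N\ge N/2^E.\qquad\square$$

**Remark 5.5.** A square matrix of rank at most $n$ can be written as $(-\langle x_i^*,x_j\rangle)$ with vectors in $\mathbb R^n$. Theorem 5.4 therefore applies to any $N\times N$ assignment problem with such a cost matrix. An assignment which cannot be improved by reassigning at most three items is globally optimal when restricted to some $N^{c/n^3}$ or more items and their partners.

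## 6. Changing the dimension

Theorem 5.4 has no counterpart in infinite-dimensional Hilbert space. Let $x_1,\dots,x_N$ be orthonormal. Then the $x_i^*$ can be chosen so that $w(i,j)=-1$ for $i<j$ and $w(i,j)=k-1$ for $i>j$. This family satisfies $(CM_k)$, while any $k+1$ indices, taken in increasing order, form a negative cycle.

We now transfer this example to low dimension, as is done in the study of approximate rank [1], and compose it with itself, as is done for metrics in [4]. We use the Johnson–Lindenstrauss lemma [7] in the following form. Given $p\ge2$ vectors in a Euclidean space, $0<\varepsilon<1$, and $n\ge C\varepsilon^{-2}\log p$ with $C$ absolute, there is a linear map $T$ into $\mathbb R^n$ such that

$$|\langle Tu,Tv\rangle-\langle u,v\rangle|\le\varepsilon\|u\|\|v\|$$

for any two of the given vectors.

**Theorem 6.1.** *For each $k\ge2$ there is a constant $C_k$ such that, for all $n$ and $N$,*

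$$R_n(k,N)\le(4k+2)\,N^{C_k/n^{1/3}}.$$

**Proof.** Take as indices the binary words of length $L\ge1$, in lexicographic order. We define vectors whose coordinates are labelled by the nonempty words of length at most $L$. Let $v_j$ be the indicator of the $L$ prefixes of $j$. Let $u_i$ be supported on the $L$ words obtained from a prefix of $i$ by changing its last letter. Its value on such a word is $-1$ if the new letter is $1$, and $2k$ if the new letter is $0$.

Then $\langle u_i,v_j\rangle$ equals $-1$, $0$ or $2k$ according as $i<j$, $i=j$ or $i>j$. Also $\|u_i\|\|v_j\|\le2kL$. Apply the lemma with $\varepsilon=1/(8kL)$, which is possible when $n\ge C'k^2L^3$ for an absolute constant $C'$. The pairs $(x_i,x_i^*)=(Tv_i,-Tu_i)$ satisfy

$$|w(i,j)+1|\le\tfrac12\quad(i<j),\qquad|w(i,j)-2k|\le\tfrac12\quad(i>j).$$

A nonconstant cycle with at most $k$ arcs has a decreasing arc, so its weight is at least $2k-\frac12-\frac32(k-1)>0$. On the other hand, any $4k+3$ indices, taken in increasing order, form a cycle of weight at most $-\frac12$.

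Next, consider two families $\{(x_i,x_i^*)\}$ and $\{(y_j,y_j^*)\}$ in which all nonconstant cycles with at most $k$ arcs have positive weight. Form the family

$$\{(x_i+ty_j,\ x_i^*+ty_j^*)\}_{(i,j)} .$$

As $t\to0$, the weight of a cycle tends to that of its projection on the first family. If the projection is constant, the weight is exactly $t^2$ times the weight in the second family. Hence, for small $t>0$, the new family has the same positivity property. Moreover, each of its integrable subsets has an integrable projection and integrable fibres.

By iteration we obtain $2^{Lh}$ pairs satisfying $(CM_k)$ whose integrable subfamilies have at most $(4k+2)^h$ elements. Taking $h=\lceil(\log_2N)/L\rceil$ and keeping $N$ of the pairs gives

$$R_n(k,N)\le(4k+2)\,N^{\log_2(4k+2)/L}.$$

Choose $L=\lfloor(n/(C'k^2))^{1/3}\rfloor$. If this number is zero, the theorem follows from $R_n(k,N)\le N$ by enlarging $C_k$. □

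## 7. The case of two real variables

In a fixed dimension, one might hope that the exponent tends to $1$ as $k$ increases. This fails already in the plane.

**Theorem 7.1.** *For all $k\ge2$ and $N\ge1$, there is a family of $N$ pairs in $\mathbb R^2\times\mathbb R^2$ satisfying $(CM_k)$ whose integrable subfamilies have at most $\sqrt{2(k-1)N}+k-1$ elements.*

**Proof.** Let $p$ be the least positive integer with $(k-1)p(p+1)/2\ge N$. Divide $\{1,\dots,N\}$ into consecutive groups $I_1,\dots,I_p$, where $I_s$ has $(k-1)s$ elements, except that $I_p$ may have fewer. Put $K=k+1$. For a large parameter $T$, define

$$x_i=(T^s,\ K^i),\qquad x_i^*=\big((k-1)T^s,\ -T^{2s}K^{-i}\big)\qquad(i\in I_s).$$

For $i\in I_s$ and $j\in I_u$,

$$w(i,j)=(k-1)T^s(T^s-T^u)+T^{2s}(K^{j-i}-1).$$

Along a cycle, the numbers $K^{j-i}$ have product $1$. By the inequality of arithmetic and geometric means, every cycle contained in one group has nonnegative weight.

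Now take a simple cycle which meets several groups, and let $I_s$ be the highest of them. Suppose that it has $v$ vertices in $I_s$ and leaves $I_s$ exactly $e\ge1$ times. Its arcs starting in lower groups have weight $O(T^{2s-1})$. As $T\to\infty$, its weight divided by $T^{2s}$ therefore tends to

$$(k-1)e-v+\sum K^{j-i},\tag{7}$$

where the sum runs over its $v$ arcs $(i,j)$ with $i\in I_s$.

If the cycle has at most $k$ arcs, then $v\le k-1$ and (7) is positive. Suppose instead that it visits $k$ elements of $I_s$ in decreasing order, then one element of a lower group, and returns to its starting point. In this case (7) is at most $-1+k/K<0$. There are finitely many simple cycles, so we can fix $T$ large enough for all the corresponding weights to have these signs.

The family then satisfies $(CM_k)$. If $I_s$ is the lowest group met by an integrable set $S$, then $S$ has at most $k-1$ elements in each higher group. Hence

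$$\operatorname{card}(S)\le(k-1)s+(k-1)(p-s)=(k-1)p .$$

By minimality of $p$, we have $(k-1)(p-1)^2<2N$, and the bound follows. □

The example embeds in every dimension $n\ge2$. Together with $R_n(k,N)\ge\min(k,N)$, it determines the order of $k$ needed to integrate a fixed proportion of the data.

**Corollary 7.2.** *Let $n\ge2$ and $k=k(N)\ge2$. Then $R_n(k,N)/N$ is bounded away from zero if and only if $k/N$ is.*

**Remark 7.3.** In the family above, take two sets of more than $(k-1)p$ indices each. By the last count in the proof, each contains $k$ elements of a group higher than its own lowest group. Thus one of them contains $k$ elements of a group above some element of the other. These $k$ elements are integrable, but they cease to be so when that element is added. Hence two compatible blocks cannot both have measure greater than $(k-1)p$, which is $O(\sqrt N)$ for fixed $k$. This is why the proof of Theorem 5.4 needs an unbounded number of blocks.

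For fixed $k\ge3$, we have obtained $N^{c/8}\le R_2(k,N)\le O(\sqrt N)$. We do not know whether the best planar exponent tends to $1/2$ as $k\to\infty$.
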